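\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ctx}{\operatorname{ctx}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\dDNNF}{\textsf{d-DNNF}}
\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\CNF}{\textsf{CNF}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{Superpolynomial Lower Bounds for Weak Approximation\\ by Nondeterministic DNNF at Inverse-Polynomial Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate knowledge compilation accepts a controlled error $\varepsilon$ in exchange for a smaller representation, ideally of size polynomial in $1/\varepsilon$ and in the number $n$ of variables. De Colnet and Mengel proved lower bounds for approximation by deterministic circuits in decomposable negation normal form ({\DNNF}). They asked for lower bounds without determinism, where many rectangles may share the same false positives. We answer this question for weak approximation with inverse-polynomial error. We give an explicit bilinear form such that every {\DNNF} that is wrong on at most an $\varepsilon$ fraction of the inputs has size $(1/\varepsilon)^{\Omega(\sqrt{\log n})}$, for every $\varepsilon$ between $2^{-\sqrt n}$ and a small constant. For $\varepsilon=1/n$ this is $n^{\Omega(\sqrt{\log n})}$. At inverse-polynomial error we also obtain superpolynomial bounds for $2$-{\CNF} formulas under a product distribution and for {\CNF} formulas under the uniform distribution. All these bounds rely on the planar case of a theorem on the asymptotic spectrum of tensors from a 2026 OpenAI preprint. Superpolynomial bounds at constant error remain open.
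\end{abstract}

\section{Introduction}

Knowledge compilation translates a Boolean function into a language in which reasoning is tractable~\cite{DM02}. Circuits in decomposable negation normal form, or {\DNNF}s~\cite{Dar01}, form one of the most succinct such languages. They generalize {\OBDD}s, nondeterministic read-once branching programs and deterministic {\DNNF}s ({\dDNNF}s). Although they do not support exact model counting, their models can be counted approximately in randomized polynomial time~\cite{MdC24}. This makes them a natural target when errors are tolerated anyway.

Tolerating errors can save a great deal of space. Knapsack functions~\cite{GKM11} and tree augmented naive Bayes classifiers~\cite{CT20} have $\varepsilon$-approximations by {\OBDD}s of size polynomial in $n$ and $1/\varepsilon$. We call a guarantee of this kind \emph{fully polynomial}. In the other direction, de Colnet and Mengel~\cite{dCM20}, building on work on branching programs~\cite{KSW99,BSW02}, showed that some bilinear forms have no small approximations by {\dDNNF}s. Their bound holds for \emph{weak} approximation, where the error is the probability of a wrong answer on a random input. Further bounds for deterministic models appear in~\cite{Sau03,LC25}.

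These arguments cover the models of the approximation by disjoint rectangles and add up the false positives of the rectangles. Without determinism the rectangles overlap, and all their false positives might lie in one small set. De Colnet and Mengel asked whether this difficulty can be overcome. For weak approximation it is a serious one. An argument that examines one rectangle at a time cannot exclude a rectangle of density below $\varepsilon$, so it stops at a bound of order $1/\varepsilon$. To our knowledge, it has remained open whether every polynomial-time computable function has fully polynomial weak approximations by {\DNNF}s.

We show that this is not so. Our proofs use one recent theorem as a black box, which we state as Theorem~\ref{thm:price}. It comes from the preprint~\cite{Ope26}, and each of the following results depends on it.
\begin{itemize}
\item There is an explicit bilinear form on $n$ variables whose weak $\varepsilon$-approximations under the uniform distribution need {\DNNF}s of size $(1/\varepsilon)^{\Omega(\sqrt{\log n})}$, for all $\varepsilon$ between $2^{-\sqrt n}$ and a small constant (Theorem~\ref{thm:main}). The bound is superpolynomial in both $n$ and $1/\varepsilon$ as soon as $\varepsilon=2^{-\omega(\sqrt{\log n})}$. The errors may be two-sided, and the {\DNNF} is unrestricted.
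\item Fully polynomial weak approximation by {\DNNF}s also fails for $2$-{\CNF} formulas under product distributions, and for {\CNF} formulas under the uniform distribution (Theorem~\ref{thm:cnf}).
\end{itemize}
We do not obtain a superpolynomial bound for constant $\varepsilon$.

When all rectangles use the same partition of the variables, the question is essentially that of lower bounds for Arthur--Merlin communication, which was open for a long time; see~\cite{GPW16}. Using the geometric theory of~\cite{Ope26}, Cao, Qi and Wang~\cite{CQW26} and Kominers and Thaler~\cite{KT26} recently proved rigidity bounds for the Walsh--Hadamard matrix. Kominers and Thaler obtained an $\Omega(\sqrt\ell)$ Arthur--Merlin bound for the inner product of $\ell$-bit vectors, and Wunderlich~\cite{Wun26} extended the method to randomized \textsf{PP} protocols. These results do not apply directly to {\DNNF}s, because a {\DNNF} may use a different partition for every rectangle. Keeping only the rectangles that suit one partition can lose almost all true positives while keeping the false ones.

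Our proof has two parts. The first makes the partitions few. In a block of $2^b$ variables, a single flip can change the Hamming syndrome of the block to any of its $2^b$ values. We restrict the circuit to assignments that differ from a random one by a single flip in each of $2m$ blocks. These assignments carry $2mb$ bits of information, but a partition can divide the flips in only $4^m$ ways. We can afford to select one of these ways if $\varepsilon=2^{-\Theta(m)}$.

The constant-error Arthur--Merlin bound would now give size $2^{\Omega(\sqrt{mb})}$, which is only polynomial in $n$ and $1/\varepsilon$. So the second part is a two-party bound that improves as the false positives become rarer. We show that a dense union of rectangles on which inner product is constant, up to a $2^{-t}$ fraction of exceptions, needs $2^{\Omega(\sqrt{\ell t})}$ rectangles when $t$ lies between a large constant and $\ell$. Reducing this to ordinary rigidity by the polynomial method would lose a factor $t$ in the exponent. We prove instead that the Walsh--Hadamard matrix is far from every entrywise \emph{quotient} of two low-rank matrices (Theorem~\ref{thm:quotient}).

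\paragraph{Outline of the paper.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} derives the main theorem from the two-party bound, and Section~\ref{sec:cnf} treats {\CNF} formulas. The two-party bound is proved in Section~\ref{sec:ip}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two. The \emph{density} of a subset of a finite set is its probability under the uniform distribution $\mathcal U$. Throughout, $q=2^b$ and $\Tr:\F_q\to\F_2$ is the trace. If $\Gamma\in\F_q^{k\times k}$ is nonsingular, then $(\mathbf u,\mathbf v)\mapsto\Tr(\mathbf u^\top\Gamma\mathbf v)$ is a nondegenerate $\F_2$-bilinear form. In suitable bases it is therefore the inner product on $\F_2^{kb}$.

\paragraph{Decomposable NNF.} We consider circuits with one output, literals as inputs, and \textsf{AND} and \textsf{OR} gates of fan-in two. The \emph{size} is the number of gates, inputs included. We identify a gate $g$ with the function it computes and write $\var(g)$ for the set of variables occurring below it. The circuit is a {\DNNF} if the two inputs of every \textsf{AND} gate have disjoint variable sets. There is no condition on \textsf{OR} gates.

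\begin{definition}[Weak approximation~\cite{dCM20}]
A Boolean function $\tilde f$ is a \emph{weak $\varepsilon$-approximation} of $f$ with respect to a distribution $\mathcal D$ if $\Pr_{\mathbf z\sim\mathcal D}[f(\mathbf z)\ne\tilde f(\mathbf z)]\le\varepsilon$.
\end{definition}

A \emph{false positive} is a model of $\tilde f$ that is not a model of $f$.

\paragraph{Rectangles.} Let $(Z,\overline Z)$ be a partition of a set of variables with finite domains. A \emph{rectangle} for this partition is the product of a set of assignments to $Z$ and a set of assignments to $\overline Z$. It is \emph{balanced} if each side has at least a third of the variables. Rectangles in a union may overlap and, unless we say otherwise, may have different partitions.

We will use the following form of averaging several times.

\begin{lemma}\label{lem:avg}
Let $\alpha,\beta\ge0$ be random variables on a finite probability space, and let $\eta>0$ satisfy $\mathrm E[\beta]\le\eta\,\mathrm E[\alpha]$. Then some outcome has $\alpha\ge\mathrm E[\alpha]/2$ and $\beta\le2\eta\alpha$.
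\end{lemma}
\begin{proof}
The variable $\alpha-\beta/(2\eta)$ has expectation at least $\mathrm E[\alpha]/2$. Take an outcome where it is at least this large.
\end{proof}

\section{Large DNNFs for Weak Approximations}
\label{sec:main}

Let $n=q^2$, and split $\F_q$ into two sets $I_0,J_0$ of size $q/2$. For each $i\in I_0$ take a \emph{block} of Boolean variables $\mathbf x_i=(x_{i,a})_{a\in\F_q}$, and for each $j\in J_0$ a block $\mathbf y_j=(y_{j,a})_{a\in\F_q}$. This gives $n$ variables. The \emph{syndrome} of a block is $\sigma(\mathbf x_i)=\sum_{a}x_{i,a}\,a\in\F_q$. Define
\[
f_n(\mathbf x,\mathbf y)=\Tr\Bigg(\sum_{i\in I_0}\sum_{j\in J_0}\frac{\sigma(\mathbf x_i)\,\sigma(\mathbf y_j)}{i+j}\Bigg).
\]
The function $f_n$ is computable in polynomial time. It is a nonzero bilinear form over $\F_2$, so its models have density at least $1/4$.

\begin{theorem}\label{thm:main}
There are constants $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $n=4^b$ and all $\varepsilon$ with $2^{-\sqrt n}\le\varepsilon\le\varepsilon_0$. Every {\DNNF} computing a weak $\varepsilon$-approximation of $f_n$ with respect to $\mathcal U$ has size at least
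\[
(1/\varepsilon)^{c\sqrt{\log n}}.
\]
The same bound holds for every {\DNNF} whose models have density at least $\sqrt\varepsilon$ and whose false positives on $f_n$ have density at most $\varepsilon$.
\end{theorem}

The proof rests on a lemma about a single partition, which we prove in Section~\ref{sec:ip}. This lemma is the only point at which Theorem~\ref{thm:price} enters. Put $c_0=1/24000$ and $t_0=10^7$; we have not optimized these constants.

\begin{lemma}\label{lem:ip}
Let $t_0\le t\le\ell$. Let $U\subseteq\F_2^\ell\times\F_2^\ell$ be a union of $K$ rectangles for the partition into the two factors, and let $\delta>0$ be its density. If the inner product is constant on all but at most a $2^{-t}/3$ fraction of $U$, then
\[
\log(3K/\delta)\ge c_0\sqrt{\ell t}.
\]
\end{lemma}

\paragraph{One flip per block.} Let $D$ be a {\DNNF} over a set of variables that includes disjoint blocks $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf y_1,\dots,\mathbf y_m$, each indexed by $\F_q$. For an assignment $\rho$ and $\mathbf u,\mathbf v\in\F_q^m$, let $\rho[\mathbf u,\mathbf v]$ be the result of flipping $x_{i,u_i}$ and $y_{j,v_j}$ in $\rho$ for all $i,j\le m$. This adds $u_i$ to $\sigma(\mathbf x_i)$ and $v_j$ to $\sigma(\mathbf y_j)$, which is the familiar covering property of the Hamming code. We call the $2m$ coordinates of $(\mathbf u,\mathbf v)$ \emph{symbols}, and say that a symbol \emph{points to} the variable it flips. Put
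\[
U(D,\rho)=\{(\mathbf u,\mathbf v): D\text{ accepts }\rho[\mathbf u,\mathbf v]\}.
\]
The next lemma adapts the rectangle decomposition of~\cite{BCMS16}. Keeping track of subsets of blocks is analogous to set-multilinearization of arithmetic circuits~\cite{NW97}.

\begin{lemma}\label{lem:flip}
If $D$ has size $s$, then $U(D,\rho)$ is a union of at most $4^{m+1}s$ balanced rectangles over the symbols.
\end{lemma}
\begin{proof}
For a gate $p$, let $\ctx_p$ be true on an assignment if there is a path from the output down to $p$ such that, at every \textsf{AND} gate preceding $p$ on the path, the input off the path is true. By decomposability, $\ctx_p$ does not depend on $\var(p)$. Moreover, $p\wedge\ctx_p$ entails $D$.

A \emph{cut} is a triple $(g,W,\kappa)$ of one of three kinds:
\begin{enumerate}
\item $(g,\var(g),\ctx_g)$, for any gate $g$;
\item $(g,\var(p),\ctx_p)$, for an input $g$ of an \textsf{OR} gate $p$;
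\item the output gate, the set of all variables, and the constant $1$.
\end{enumerate}
There are at most $3s+1\le4s$ cuts. In each of them $\var(g)\subseteq W$, the function $\kappa$ does not depend on $W$, and $g\wedge\kappa$ entails $D$.

Take a cut and a balanced partition $(Z,\overline Z)$ of the symbols. Let $R$ consist of the pairs $(\mathbf u,\mathbf v)$ such that
\begin{enumerate}
\item[a)] every symbol in $Z$ points into $W$,
\item[b)] every symbol in $\overline Z$ points outside $\var(g)$, and
\item[c)] $\rho[\mathbf u,\mathbf v]$ satisfies $g$ and $\kappa$.
\end{enumerate}
Under b), the value of $g$ depends only on the symbols in $Z$. Under a), the value of $\kappa$ depends only on those in $\overline Z$. Thus $R$ is a balanced rectangle contained in $U(D,\rho)$. There are at most $4s\cdot4^m$ such rectangles.

To see that they cover $U(D,\rho)$, fix one of its elements. The \emph{weight} of a variable set is the number of symbols pointing into it, and the weight of a gate $g$ is that of $\var(g)$. It suffices to find a cut satisfying c) in which $g$ has weight at most $4m/3$ and $W$ has weight at least $2m/3$. Indeed, we can then start with the symbols pointing into $\var(g)$ and, if needed, add symbols pointing into $W$ until there are $\lceil2m/3\rceil$ of them. This gives a balanced set $Z$ satisfying a) and b).

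If the output has weight at most $4m/3$, use the third kind of cut. Otherwise walk down from the output, taking a true input at each \textsf{OR} gate and an input of largest weight at each \textsf{AND} gate. For every gate $g$ on this walk, both $g$ and $\ctx_g$ are true. Literals have weight at most one, so there is a first gate $g$ of weight at most $4m/3$. Its predecessor $p$ has weight greater than $4m/3$. If $p$ is an \textsf{OR} gate, use the second kind of cut. If $p$ is an \textsf{AND} gate, then $g$ has weight greater than $2m/3$, and we use the first kind.
\end{proof}

\paragraph{Selecting a partition.} As in earlier lower bounds for bilinear forms~\cite{BRS93,BSW02}, we need matrices whose large submatrices have large rank.

\begin{definition}
A matrix $\Gamma\in\F_q^{m\times m}$ is \emph{$k$-mixing} if every submatrix with at least $m/3$ rows and at least $m/3$ columns has rank at least $k$. A \emph{form with matrix $\Gamma$} is a function
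\[
F(\mathbf u,\mathbf v)=\Tr(\mathbf u^\top\Gamma\mathbf v+\mathbf a^\top\mathbf u+\mathbf a'^\top\mathbf v+a''),
\qquad \mathbf a,\mathbf a'\in\F_q^m,\quad a''\in\F_q.
\]
\end{definition}

\begin{lemma}\label{lem:master}
Let $F$ be a form with a $k$-mixing matrix $\Gamma\in\F_q^{m\times m}$, where $k\ge t_0$. Let $D$ be a {\DNNF} of size $s$ such that $U(D,\rho)$ has density $\delta>0$. If $F$ is constant on all but at most a $2^{-4m}$ fraction of $U(D,\rho)$, then
\[
\log s\ge c_0k\sqrt b-\log(1/\delta)-4m-5.
\]
\end{lemma}
\begin{proof}
Consider a rectangle from Lemma~\ref{lem:flip}, with partition $(Z,\overline Z)$. After exchanging the sides if necessary, $Z$ contains at least as many symbols of $\mathbf u$ as of $\mathbf v$. Since $2m/3\le|Z|\le4m/3$, at least $m/3$ symbols of $\mathbf u$ lie in $Z$ and at least $m/3$ symbols of $\mathbf v$ lie in $\overline Z$. Among these, choose index sets $I$ and $J$ of size $k$ such that the submatrix $\Gamma_{I,J}$ is nonsingular. Call $(I,J)$ the \emph{type} of the rectangle.

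There are at most $4^m$ types. Hence the rectangles of some type $(I,J)$ have a union $U'$ of density at least $4^{-m}\delta$, and $F$ is constant on all but a $2^{-2m}$ fraction of $U'$. Fix the symbols other than $\mathbf u_I,\mathbf v_J$ at random. Apply Lemma~\ref{lem:avg} to the density of the resulting restriction $U''$ of $U'$ and the density of its exceptional points. For some fixing, $U''$ has density at least $2^{-2m-1}\delta$ and its fraction of exceptions is at most $2^{1-2m}\le2^{-k}/3$. The last inequality uses $m\ge k\ge t_0$.

The set $U''$ is a union of at most $4^{m+1}s$ rectangles for the single partition $(\mathbf u_I,\mathbf v_J)$. As $\Gamma_{I,J}$ is nonsingular, translations of $\mathbf u_I$ and $\mathbf v_J$ remove the linear terms of the restricted form. After a change of basis on each side, it is the inner product on $\F_2^{kb}$ plus a constant. These changes preserve rectangles and densities. Lemma~\ref{lem:ip} with $\ell=kb$ and $t=k$ gives
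\[
\log\big(3\cdot4^{m+1}s\cdot2^{2m+1}/\delta\big)\ge c_0k\sqrt b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\varepsilon$, the models of a weak $\varepsilon$-approximation have density at least $1/4-\varepsilon\ge\sqrt\varepsilon$. So it suffices to prove the second statement. Let $D$ be a {\DNNF} of size $s$ as described there. Put $\tau=\log(1/\varepsilon)$, $m=\lfloor\tau/10\rfloor$ and $k=\lceil m/3\rceil$, and take $\varepsilon_0$ small enough that $k\ge t_0$.

Since $\tau\le q$, we can choose $m$ indices from each of $I_0$ and $J_0$. Let $\Gamma$ be the matrix with entries $1/(i+j)$ on these indices. It is a Cauchy matrix, so all its square submatrices are nonsingular and it is $k$-mixing. We make our flips in the chosen blocks. For every $\rho$, the function $(\mathbf u,\mathbf v)\mapsto f_n(\rho[\mathbf u,\mathbf v])$ is a form with matrix $\Gamma$.

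If $\rho$ is uniform, so is $\rho[\mathbf u,\mathbf v]$ for each $(\mathbf u,\mathbf v)$. Thus the expected density of $U(D,\rho)$ is at least $\sqrt\varepsilon$, and the expected density of its points where the form is zero is at most $\varepsilon$. By Lemma~\ref{lem:avg}, there is a $\rho$ such that $U(D,\rho)$ has density at least $\sqrt\varepsilon/2$ and the form equals one on all but a fraction $2\sqrt\varepsilon\le2^{-4m}$ of it. Lemma~\ref{lem:master} yields
\[
\log s\ge c_0k\sqrt b-\tau/2-4m-6\ge\Big(\frac{c_0\sqrt b}{60}-1\Big)\tau.
\]
As $b=(\log n)/2$, the theorem follows for large $n$.
\end{proof}

\section{Large DNNFs for Approximations of CNF Formulas}
\label{sec:cnf}

Compilers usually receive their input as a {\CNF} formula. We obtain hard formulas by replacing the Cauchy matrix with a sparse one.

\begin{theorem}\label{thm:cnf}
Fix $\gamma>0$. The implied constants below depend only on $\gamma$.
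\begin{enumerate}
\item[a)] For infinitely many $n$ there are a $2$-{\CNF} on $n$ variables and a product distribution $\mathcal D$ such that every {\DNNF} computing a weak $n^{-\gamma}$-approximation of the formula with respect to $\mathcal D$ has size $n^{\Omega(\sqrt{\log n})}$.
\item[b)] For infinitely many $M$ there is a {\CNF} of length at most $M$ such that every {\DNNF} computing a weak $M^{-\gamma}$-approximation of the formula with respect to $\mathcal U$ has size $M^{\Omega(\sqrt{\log\log M})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Standard expanders~\cite{HLW06} provide a constant $d$ and, for all large $m$, a bipartite graph with $m$ vertices on each side and maximum degree at most $d$, in which any two sets of at least $m/6$ vertices on opposite sides are joined by an edge. Let $E$ be its edge set and $\Gamma$ its biadjacency matrix.

A maximal matching between two sets of at least $m/3$ vertices has at least $m/6$ edges. Each of its edges is joined to at most $2(d-1)$ others, so it contains an induced matching with at least $k=\lceil m/(12d)\rceil$ edges. An induced matching gives an identity submatrix. Hence $\Gamma$ is $k$-mixing over every $\F_q$.

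Let $G$ be the set of $(\mathbf u,\mathbf v)\in\F_q^m\times\F_q^m$ such that $\Tr(u_iv_j)=0$ for all $ij\in E$. For fixed $\mathbf u$ these are at most $dm$ homogeneous $\F_2$-linear equations in $\mathbf v$, so $G$ has density at least $2^{-dm}$. The form $\Tr(\mathbf u^\top\Gamma\mathbf v)$ vanishes on $G$. Put $\varepsilon=2^{-(d+8)m}$. Both formulas will use $2m$ blocks of $q$ variables.

\emph{Part a).} Take the clauses $\neg x_{i,a}\vee\neg y_{j,a'}$ for all $ij\in E$ and all $a,a'$ with $\Tr(aa')=1$. Under $\mathcal D$, each variable is independently true with probability $1/q$. Let $\mathbf 0$ be the all-zero assignment. Then $\mathbf 0[\mathbf u,\mathbf v]$ satisfies the formula exactly when $(\mathbf u,\mathbf v)\in G$. The assignments $\mathbf 0[\mathbf u,\mathbf v]$ are equally likely, and their total probability is $(1-1/q)^{2m(q-1)}\ge e^{-2m}\ge2^{-3m}$.

If $D$ has size $s$ and computes a weak $\varepsilon$-approximation, then $U(D,\mathbf 0)$ differs from $G$ on a set of density at most $2^{-(d+5)m}$. It therefore has density at least $2^{-dm-1}$, and the form vanishes on all but a fraction $2^{1-5m}\le2^{-4m}$ of it. For large $m$ and $b$, Lemma~\ref{lem:master} gives
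\begin{equation}\label{eq:cnf}
\log s\ge\frac{c_0m\sqrt b}{12d}-(d+4)m-7=\Omega(m\sqrt b).
\end{equation}
Choose $m=\lfloor\gamma b/(d+8)\rfloor$. Then $n=2mq$ satisfies $n^{-\gamma}\le\varepsilon$ and $\log n=\Theta(b)$, which proves a).

\emph{Part b).} Take the conjunction of the conditions $\Tr(\sigma(\mathbf x_i)\sigma(\mathbf y_j))=0$ for $ij\in E$. Each involves $2q$ variables, so the conjunction has a {\CNF} with at most $2q\cdot dm\cdot4^q$ literal occurrences. Under $\mathcal U$ the syndromes are independent and uniform. The models thus have density at least $2^{-dm}$, and the function $\sum_{ij\in E}\Tr(\sigma(\mathbf x_i)\sigma(\mathbf y_j))$ vanishes on them. On the assignments $\rho[\mathbf u,\mathbf v]$, this function is a form with matrix $\Gamma$.

Let $D$ compute a weak $\varepsilon$-approximation. Its models have density at least $2^{-dm-1}$, and at most a $2^{1-8m}$ fraction of them are false positives. By Lemma~\ref{lem:avg}, there is a $\rho$ such that $U(D,\rho)$ has density at least $2^{-dm-2}$ and the form vanishes on all but a fraction $2^{2-8m}\le2^{-4m}$ of it. So~\eqref{eq:cnf} holds again.

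Choose $M=8^q$ and $m=\lfloor3\gamma q/(d+8)\rfloor$. For large $q$ the formula has length at most $M$, and $M^{-\gamma}\le\varepsilon$. Since $m=\Theta(\log M)$ and $b=\Theta(\log\log M)$, this proves b).
\end{proof}

The formula in part a) says that a sum of products $x_{i,a}y_{j,a'}$ is less than one. Thus quadratic threshold functions do not, in general, have fully polynomial weak approximations by {\DNNF}s under product distributions.

\section{Overlapping Rectangles and Inner Product}
\label{sec:ip}

We now prove Lemma~\ref{lem:ip}. Let $N=2^\ell$, and let $H(x,y)=(-1)^{x\cdot y}$ for $x,y\in\F_2^\ell$. We write $\circ$ for the entrywise product of matrices. The following theorem says that $H$ cannot be close to an entrywise quotient $B/A$ of low-rank matrices. It places no restriction on the magnitudes of the entries.

\begin{theorem}\label{thm:quotient}
Let $t_0\le t\le\ell$, and let $A,B$ be complex $N\times N$ matrices of rank at most $r$. Suppose that at least $3N^2/4$ entries of $A$ are nonzero, and that $H\circ A$ and $B$ differ in at most $2^{-t}N^2$ entries. Then $\log r\ge c_0\sqrt{\ell t}$.
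\end{theorem}

When $A$ is the all-ones matrix, this is a statement about ordinary rigidity, for which we claim no novelty. Already in that case the exponent is optimal up to a factor $O(\log\ell)$, by the upper bound of Alman and Williams~\cite{AW17}. Allowing a general $A$ lets us ignore how often each point is covered. We combine this with the signed translations of~\cite{AW17}.

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
Let $L$ be the sum of the indicator matrices of the $K$ rectangles. It is nonnegative, has rank at most $K$, and has support $U$. For some sign $\xi$, the matrices $H\circ L$ and $\xi L$ agree outside a set of density at most $2^{-t}\delta/3$.

Put $L_{u,v}(x,y)=L(x+u,y+v)$. Since
\[
H(x,y)=H(x+u,y+v)\,H(x,v)\,H(u,y)\,H(u,v),
\]
the matrix $H\circ L_{u,v}$ agrees outside a set of the same density with
\[
B_{u,v}(x,y)=\xi\,H(x,v)H(u,y)H(u,v)\,L_{u,v}(x,y),
\]
which has rank at most $K$.

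Choose $\lceil2/\delta\rceil\le3/\delta$ pairs $(u,v)$ independently and uniformly. A given entry lies outside the supports of all the chosen $L_{u,v}$ with probability at most $e^{-2}<1/4$. Fix a choice that covers at least three quarters of the entries. Let $A$ be the sum of the chosen $L_{u,v}$ and $B$ the sum of the corresponding $B_{u,v}$. By nonnegativity, $A$ is nonzero on every covered entry. Theorem~\ref{thm:quotient} now applies with $r\le3K/\delta$.
\end{proof}

\paragraph{Prices of tensors.} A \emph{placed tensor} is an element of a tensor product of finite-dimensional complex spaces, called \emph{legs}. Each leg is located at a point of the Euclidean plane, called a \emph{site}. Several legs may share a site, and a site without legs carries the space $\C$. Write $T'\le T$ if $T'$ results from $T$ by applying, at each site, a linear map to the tensor product of the legs there. Such \emph{local maps} can copy basis labels, contract legs, and insert coefficients that depend on the labels at one site.

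A \emph{wire} of dimension $d$ between $p$ and $p'$ is the tensor $\sum_{i=1}^de_i\otimes e_i$ with one leg at each point. For a finite set $S$ of sites, $\Delta(S)$ is half the perimeter of its convex hull.

The following is the external theorem we use. We take it in the form recalled by Wunderlich~\cite[Section~3]{Wun26}; see also Tomar~\cite[Section~2.2]{Tom26}. An individual spectral point of~\cite{Ope26} is additive on all tensor products, which is more than (P3) asks.

\begin{theorem}[\cite{Ope26}]\label{thm:price}
For every finite set of sites in the plane there is a \emph{price} $\pr$, defined on the complex tensors placed on these sites and taking values in $\mathbb R\cup\{-\infty\}$, with the following properties.
\begin{enumerate}
\item[(P1)] If $T'\le T$, then $\pr(T')\le\pr(T)$.
\item[(P2)] A wire of dimension $d$ between $p$ and $p'$ has price $|p-p'|\log d$.
\item[(P3)] $\pr(T\otimes T')\le\pr(T)+\pr(T')$, with equality if $T'$ is a wire.
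\item[(P4)] If $T_1,\dots,T_a$ have the same legs, all located in a set $S$ of at least two sites, then
\[
\pr(T_1+\dots+T_a)\le\max_i\pr(T_i)+\Delta(S)\log a.
\]
\end{enumerate}
\end{theorem}

For given $\ell$ and $t$ our argument uses finitely many sites, and we fix one price on all of them. We need three lemmas. The first is a weak form of convexity of placement, a property established in~\cite[Proposition~3.3]{Ope26} according to~\cite{Tom26}. We derive the form we need directly from the four rules.

\begin{lemma}\label{lem:convex}
Let $T$ be a placed tensor with a distinguished leg, and let $T_z$ be the same tensor with this leg located at $z$. Let $o$ lie on the segment between distinct sites $p$ and $p'$. If $S$ contains $p,p',o$ and the sites of the other legs, then
\[
\pr(T_o)\le\max\{\pr(T_p),\pr(T_{p'})\}+\Delta(S).
\]
\end{lemma}
\begin{proof}
Write $T=\sum_{i=1}^dT^i\otimes e_i$, where $e_i$ belongs to the distinguished leg. Choose $Q\times Q$ complex matrices $C_1,\dots,C_d$ such that $C_iC_j+C_jC_i$ is the identity for $i=j$ and zero otherwise. Suitably scaled generators of a Clifford algebra give such matrices, with $Q=2^d$. View a $Q\times Q$ matrix as a tensor with its row leg at $p$ and its column leg at $p'$. The identity matrix $I$ is then a wire, and
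\[
T_o\otimes I=\sum_{i,j}T^i\otimes e_j\otimes C_iC_j\;+\;\sum_{i,j}T^i\otimes e_j\otimes C_jC_i,
\]
where $e_j$ is located at $o$.

The first sum can be obtained from $T_p$ and two wires of dimension $Q$, one from $p$ to $o$ with label $\beta$ and one from $o$ to $p'$ with label $\beta'$. At $p$, apply $e_i\otimes e_\beta\mapsto\sum_\alpha(C_i)_{\alpha\beta}e_\alpha$. At $o$, apply $e_\beta\otimes e_{\beta'}\mapsto\sum_j(C_j)_{\beta\beta'}e_j$. Symmetrically, the second sum can be obtained from $T_{p'}$ and the same two wires. The lengths of these wires add up to $|p-p'|$. Therefore
\[
\pr(T_o)+|p-p'|\log Q\le\max\{\pr(T_p),\pr(T_{p'})\}+|p-p'|\log Q+\Delta(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:span}
Let $T\in\C^N\otimes\C^N\otimes\C^d$ have its legs at distinct sites $p,p',o$. If $T$ has rank at least $N^2/2$ as an $N^2\times d$ matrix, then
\[
\pr(T)\ge\ell\,(|p-o|+|p'-o|)-\Delta(\{p,p',o\}).
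\]
\end{lemma}
\begin{proof}
Let $\mu\ge1$ and $V=(\C^N)^{\otimes\mu}$. The columns of $T^{\otimes\mu}$ span a subspace $S\subseteq V\otimes V$ of relative dimension $\theta\ge2^{-\mu}$. Let $\Pi$ be the orthogonal projector onto $S$. If $g$ is the tensor product of two independent Haar-random unitaries on $V$, then $\mathrm E[g\Pi g^*]=\theta I$.

Let $Z$ be any subspace and $\Pi'$ the orthogonal projector onto $Z^\perp$. Then
\[
\dim(Z+gS)-\dim Z=\operatorname{rank}(\Pi'g\Pi g^*\Pi')\ge\operatorname{tr}(\Pi'g\Pi g^*\Pi').
\]
The right side has expectation $\theta\dim Z^\perp$. So adding a suitable $gS$ multiplies the codimension of $Z$ by at most $1-\theta$. After $a=2^{\mu+1}\mu\ell$ steps starting from $Z=0$, the codimension is at most $2^{2\mu\ell}e^{-2\mu\ell}<1$. Thus $g_1S+\dots+g_aS=V\otimes V$ for some product unitaries $g_i$.

Express each basis vector $e_x\otimes e_y$ of $V\otimes V$ as a sum of vectors from the spaces $g_iS$. This writes $\sum_{x,y}e_x\otimes e_y\otimes e_{(x,y)}$ as a sum of $a$ tensors, the $i$th of which results from $T^{\otimes\mu}$ by applying $g_i$ at $p,p'$ and a linear map at $o$. The tensor so expressed is a product of two wires of dimension $N^\mu$. Hence
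\[
\mu\ell\,(|p-o|+|p'-o|)\le\mu\pr(T)+\Delta(\{p,p',o\})\,\big(\mu+\log(2\mu\ell)\big).
\]
Divide by $\mu$ and let $\mu$ tend to infinity.
\end{proof}

For an $N\times N$ matrix $F$, put $\Diag(F)=\sum_{x,y}F(x,y)\,e_x\otimes e_y\otimes e_x\otimes e_y$. We place it on a box of height one and width $v$, with the two copies of $x$ at the left corners and the two copies of $y$ at the right corners. The constructions in the next lemma follow Kominers and Thaler~\cite{KT26}, as presented in~\cite[Section~5.2]{Wun26}.

\begin{lemma}\label{lem:diag}
Let $t\le\ell$ and $0<v\le\frac12\sqrt{t/\ell}$. If $F$ differs in at most $2^{-t}N^2$ entries from a matrix $B$ of rank at most $r$, where $r$ is a positive integer, then $\pr(\Diag(F))\le2\ell+v\log r+2$.
\end{lemma}
\begin{proof}
Write $B(x,y)=\sum_{i=1}^r\alpha_i(x)\beta_i(y)$. Take vertical wires for $x$ and $y$, and a wire for $i$ along one horizontal side. Inserting $\alpha_i(x)$ and $\beta_i(y)$ at the ends of that side gives $\Diag(B)$. Its price is thus at most $2\ell+v\log r$.

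For $F-B\ne0$, put two extra sites on the vertical midline, at heights $1/4$ and $3/4$. Join them by a wire whose labels are the positions $(x,y)$ of the nonzero entries of $F-B$. Join each extra site to its two nearest corners by wires of dimension $N$. At each extra site, apply the functional that is one when the three labels are $(x,y)$, $x$ and $y$, and zero otherwise. At one of the two sites also insert the entry of $F-B$. The result is $\Diag(F-B)$, whose price is therefore at most
\[
\tfrac12(2\ell-t)+4\ell\sqrt{\tfrac1{16}+\tfrac{v^2}4}\le2\ell-\tfrac t2+2\ell v^2\le2\ell.
\]
Finally apply (P4), noting that half the perimeter of the box is $1+v\le2$.
\end{proof}

\paragraph{One tensor in three positions.} Let $A,B,r,t$ be as in Theorem~\ref{thm:quotient}. We may assume that $r$ is a positive integer. Put $w=\frac18\sqrt{t/\ell}\le\frac18$, and consider the four-leg tensor with entries
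\[
T(x,y,x',y')=A(x,y)\,H(x,y')\,H(x',y)\,A(x',y').
\]
Place $x$ at $(-w,0)$, $y$ at $(3w,0)$ and $x'$ at $(0,100)$. For $z\in\{-w,0,w\}$, let $T_z$ be the placement with $y'$ at $(z,100)$. Every set of sites used below lies in $[-w,3w]\times[0,100]$, and so has $\Delta\le101$.

We show that $T_0$ is expensive because $A$ has few zeros, that $T_{-w}$ is cheap because $A$ has low rank, and that $T_w$ is cheap because $H\circ A$ is close to having low rank. Lemma~\ref{lem:convex} then compares the three. In this way we never have to bound the price of dividing by $A$.

\begin{claim}\label{claim:middle}
$\pr(T_0)\ge200\ell+\frac{10}{201}\ell w^2-101$.
\end{claim}
\begin{proof}
In $T_0$ the legs $x'$ and $y'$ share a site. View $T$ as a matrix with rows $(x,y)$ and columns $(x',y')$. The factor $H(x,y')H(x',y)$ is $H\otimes H$ with permuted columns, so it is invertible. The two factors $A$ rescale rows and columns, and they erase at most a quarter of each. The rank is thus at least $N^2/2$, and Lemma~\ref{lem:span} applies. The two horizontal offsets are $w$ and $3w$, and $\sqrt{100^2+h^2}\ge100+h^2/201$ for $|h|\le1$.
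\end{proof}

\begin{claim}\label{claim:left}
$\pr(T_{-w})\le200\ell+\frac9{200}\ell w^2+5w\log r$.
\end{claim}
\begin{proof}
Join the sites of $x$ and $y'$, and those of $y$ and $x'$, by wires of dimension $N$. Apply $H$ at one end of each. The lengths are $100$ and at most $100+9w^2/200$. As in Lemma~\ref{lem:diag}, the factors $A(x,y)$ and $A(x',y')$ can be inserted using horizontal wires of dimension $r$. These have lengths $4w$ and $w$.
\end{proof}

\begin{claim}\label{claim:right}
$\pr(T_w)\le200\ell+\frac9{196}\ell w^2+5w\log r+4$.
\end{claim}
\begin{proof}
Let $F=H\circ A$. Expanding $(x+x')\cdot(y+y')$ shows that
\begin{equation}\label{eq:three}
T(x,y,x',y')=F(x,y)\,H(x+x',y+y')\,F(x',y').
\end{equation}
This is a weighted version of the decomposition of a swap into three additions, which is also used in~\cite[Section~6.2]{Wun26}.

Let $R$ be the middle factor of~\eqref{eq:three}, with legs $x,y,x',y'$ placed at
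\[
p_1=(-w,1),\qquad p_2=(3w,1),\qquad p_3=(0,99),\qquad p_4=(w,99).
\]
The segments $p_1p_4$ and $p_2p_3$ meet at a point $o$. Place one copy of $\sum_{u\in\F_2^\ell}e_u\otimes e_u\otimes e_u$ at $p_1,p_3,o$ and another at $p_2,p_4,o$. Each is a sum of $N$ products of vectors. Such a product has price at most zero, since it can be obtained from a wire of dimension one. By (P4), each copy costs at most $\ell$ times half the perimeter of its triangle.

Apply $H$ at each $p_i$, and apply $e_u\otimes e_v\mapsto H(u,v)/N$ at $o$. The result is $R$, because
\[
\frac1N\sum_{u,v}(-1)^{u\cdot(x+x')+v\cdot(y+y')+u\cdot v}=H(x+x',y+y').
\]
Since $o$ lies on both segments,
\[
\pr(R)\le\frac\ell2\big(|p_1-p_3|+|p_2-p_4|+|p_1-p_4|+|p_2-p_3|\big)\le196\ell+\frac9{196}\ell w^2.
\]
The last step uses the horizontal offsets $w,2w,2w,3w$ and the inequality $\sqrt{98^2+h^2}\le98+h^2/196$.

Now place copies of $\Diag(F)$ on the boxes $[-w,3w]\times[0,1]$ and $[0,w]\times[99,100]$. Contracting them with $R$ at $p_1,\dots,p_4$ gives $T_w$, by~\eqref{eq:three}. Both widths are at most $\frac12\sqrt{t/\ell}$. By Lemma~\ref{lem:diag}, the two copies together cost at most $4\ell+5w\log r+4$.
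\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
Lemma~\ref{lem:convex} gives $\pr(T_0)\le\max\{\pr(T_{-w}),\pr(T_w)\}+101$. With Claims~\ref{claim:middle}, \ref{claim:left} and~\ref{claim:right}, this becomes
\[
5w\log r\ge\Big(\frac{10}{201}-\frac9{196}\Big)\ell w^2-206\ge\frac{\ell w^2}{300}-206.
\]
Since $\ell w^2=t/64$ and $t\ge10^7$, the right side is at least $\ell w^2/600$. Therefore $\log r\ge\ell w/3000=\sqrt{\ell t}/24000$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Using the planar prices of~\cite{Ope26}, we have shown that giving up determinism does not make fully polynomial weak approximation possible in general. It fails for an explicit bilinear form and for {\CNF} formulas under the uniform distribution, and for $2$-{\CNF} formulas under product distributions.

The main remaining question is constant error. Our reduction pays a factor $4^m$ to select a partition, so it can use only $O(\log(1/\varepsilon))$ flips. These carry $O(\log n\log(1/\varepsilon))$ bits. Even an optimal two-party bound could therefore give no more than $n^{O(\log(1/\varepsilon))}$ through this reduction. A superpolynomial bound at constant error needs another way of handling many partitions.

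It would also be interesting to know the true size of the approximations of $f_n$ at error $1/n$. Is it quasi-polynomial, or exponential in a power of $n$? Theorem~\ref{thm:quotient} is nearly tight for matrices of low rank, so a substantial improvement of Lemma~\ref{lem:ip} would have to use more about unions of rectangles than their rank.

\begin{thebibliography}{99}
\small

\bibitem{AW17} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem{BSW02} B.~Bollig, M.~Sauerhoff and I.~Wegener. On the nonapproximability of Boolean functions by OBDDs and read-$k$-times branching programs. \emph{Information and Computation}, 178(1), 2002.

\bibitem{BRS93} A.~Borodin, A.~Razborov and R.~Smolensky. On lower bounds for read-$k$-times branching programs. \emph{Computational Complexity}, 3, 1993.

\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

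\bibitem{CQW26} Cao, Qi and Wang. Manuscript, 2026. Cited as described in~\cite{Wun26}, reference CQW26.

\bibitem{CT20} K.~Chubarian and G.~Tur\'an. Interpretability of Bayesian network classifiers: OBDD approximation and polynomial threshold functions. In \emph{ISAIM}, 2020.

\bibitem{Dar01} A.~Darwiche. Decomposable negation normal form. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{DM02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research}, 17, 2002.

\bibitem{dCM20} A.~de Colnet and S.~Mengel. Lower bounds for approximate knowledge compilation. In \emph{IJCAI}, 2020. arXiv:2011.13721.

\bibitem{GPW16} M.~G\"o\"os, T.~Pitassi and T.~Watson. Zero-information protocols and unambiguity in Arthur--Merlin communication. \emph{Algorithmica}, 76(3), 2016.

\bibitem{GKM11} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#knapsack and related counting problems. In \emph{FOCS}, 2011.

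\bibitem{HLW06} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43(4), 2006.

\bibitem{KT26} Kominers and Thaler. Manuscript, 2026. Cited as described in~\cite{Wun26}, reference KT26.

\bibitem{KSW99} M.~Krause, P.~Savick\'y and I.~Wegener. Approximations by OBDDs and the variable ordering problem. In \emph{ICALP}, 1999.

\bibitem{LC25} J.~Leland and Y.~Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

\bibitem{MdC24} K.~S.~Meel and A.~de Colnet. \#CFG and \#DNNF admit FPRAS. arXiv preprint, 2024.

\bibitem{NW97} N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6(3), 1997.

\bibitem{Ope26} OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Preprint, 2026. Used in the form recalled in~\cite{Wun26,Tom26}.

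\bibitem{Sau03} M.~Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. \emph{Theoretical Computer Science}, 301, 2003.

\bibitem{Tom26} T.~S.~Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

\bibitem{Wun26} H.~Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

\end{thebibliography}

\end{document}
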